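# Memory of Initial Conditions in the Ergodic Phase of the Batch Minority Game with Inhomogeneous Decision Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the decisions in the noisy batch minority game reveal about its initial conditions, in the phase $\alpha>\alpha_c$ that is called ergodic. We measure this by the mutual information per agent between the initial scores and $\tau$ consecutive rounds of decisions, at fixed strategies, averaged over starting times between $t$ and $2t$. The limit $N\to\infty$ is taken before $t,\tau\to\infty$. The initial scores are independent, with a bounded density of bounded support, and the noise distribution is smooth (e.g. Gaussian or logistic). We prove two results. (i) For additive noise, with strengths bounded away from zero and infinity, the information is $\frac12(1-\phi)\ln\tau+o(\ln\tau)$ uniformly in $t$, where $\phi$ is the fraction of frozen agents. It therefore does not decay to zero with age. (ii) For multiplicative noise, acting on a positive fraction of the agents with strengths bounded away from zero, it is $[(1-\phi)\ln\tau-\frac12\psi\ln t]_++o(\ln\tau)$, where $\psi$ is the fraction of agents who are both frozen and noisy. The leading term now survives up to $t=\tau^{\nu}$, with $\nu=2(1-\phi)/\psi$. This exponent increases as one moves away from the phase transition.

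## I. Introduction

The Minority Game (MG) [1] describes $N$ agents who repeatedly try to be on the less crowded side of a market. Each keeps scores for a few fixed strategies, which convert one of $p=\alpha N$ public signals into a bid. The model has a phase transition at a critical ratio $\alpha_c$ [2]. Below it the volatility depends on the initial scores. Above it the usual macroscopic observables do not, and this phase is called ergodic. There a fraction $\phi$ of the agents are frozen, with scores that grow linearly in time. The others are fickle, and keep changing their preferred strategy.

Decision noise was introduced in [3], and the batch version of the game was analysed in [4]. Coolen, Heimel and Sherrington [5] combined the two and gave every agent a noise strength of its own. They found that additive noise leaves $\alpha_c$ and the persistent order parameters of the ergodic phase unchanged, whereas multiplicative noise shifts them.

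Memory in the MG has been discussed mainly through averaged quantities. The stationary solutions of [4,5,6] assume that the population-averaged response to an early perturbation dies out. Heimel and De Martino [7] located the breakdown of this assumption for agents who correct for their market impact. Without that correction they found no violation above $\alpha_c$. In the continuous-time theory of the on-line game [8], the initial scores drop out of the whole stationary distribution for $\alpha>\alpha_c$. None of this tells us whether the noise in the batch game actually erases the initial conditions.

Here we consider an observer who knows the strategies, arrives at a time of order $t$, and watches $\tau$ rounds. We calculate, to leading order, how much this observer learns about the initial scores. Under the assumptions of Section II, and with $N\to\infty$ taken first, additive noise leaves an extensive amount of information at every age $t$. Multiplicative noise removes its leading part only after a time that is a power of $\tau$. The proofs deal with the microscopic $N$-agent process and cover the whole range $\alpha>\alpha_c$.

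The mechanism is arithmetic. Whatever a fickle agent decides, the vector of fickle scores moves by the same amount modulo a fixed lattice. Only the frozen agents can disturb its position relative to that lattice. Under additive noise they soon stop making mistakes, while under multiplicative noise they never do.

Rotations modulo a lattice are familiar in sigma-delta modulation [9]. It is also classical that $\tau$ observations carry information $\frac12\ln\tau$ about each smooth parameter [10], and that they locate a discontinuity to accuracy $1/\tau$ [11]. Our task is to control these effects for an extensive number of interacting agents, some of them arbitrarily close to freezing, and to find the exact rate at which the frozen agents destroy them.

## II. Model Definitions

We use the model of [5]. Agent $i$ has two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, with independent unbiased entries, and $p/N\to\alpha$. Put $\xi_i=(R_{i1}-R_{i2})/2$ and $\Omega=N^{-1/2}\sum_i(R_{i1}+R_{i2})/2$. Let $X$ be the $p\times N$ matrix with columns $\sqrt{2/N}\,\xi_i$, and let $J=X^{\mathsf T}X$ and $h=\sqrt2\,X^{\mathsf T}\Omega$. The scores $q_i$ and the decisions $s_i=\pm1$ obey

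$$q(u+1)=q(u)-h-Js(u),\qquad s_i(u)=\sigma[q_i(u),z_i(u)|T_i]. \tag{1}$$

The $z_i(u)$ are independent, with a symmetric, positive, continuous density $P$ of unit variance. We assume that the logarithm of its distribution function has a bounded second derivative, as it does for Gaussian and logistic noise. The strengths $T_i$ are drawn independently from a distribution $W$. We treat two cases, with $0<T_-\le T_+<\infty$ and $\mathrm{sgn}[0]=1$:

* **(A) Additive noise.** Here $\sigma[q,z|T]=\mathrm{sgn}[q+Tz]$, and $W$ is supported in $[T_-,T_+]$.
* **(M) Multiplicative noise.** Here $\sigma[q,z|T]=\mathrm{sgn}[q]\,\mathrm{sgn}[1+Tz]$, and $W$ is supported in $\{0\}\cup[T_-,\infty)$ but is not concentrated at $0$.

Let $f_i(q)$ be the mean of $\sigma[q,z|T_i]$. Put $\lambda_i=1$ in case (A), and $\lambda_i=\int dz\,P(z)\,\mathrm{sgn}[1+T_iz]$ in case (M). Then $|f_i|\le\lambda_i$, and those $\lambda_i$ which differ from $1$ are bounded away from it.

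The static solution of [5] can be written as follows. Let $\lambda$ have the law of the $\lambda_i$, and let $G$ be an independent centred Gaussian variable whose variance $\rho^2$ solves

$$\alpha\rho^2=1+\mathbb E\min(G^2,\lambda^2). \tag{2}$$

The right-hand side divided by $\rho^2$ decreases strictly from $\infty$ to $0$. So $\rho$ is unique, and it decreases with $\alpha$. Define

$$\phi=\mathrm{Prob}(|G|>\lambda),\qquad \psi=\mathrm{Prob}(|G|>\lambda,\ \lambda<1). \tag{3}$$

The ergodic phase $\alpha>\alpha_c(W)$ is the region where the integrated response $(1-\phi)/(\alpha-1+\phi)$ of [5] is positive and finite. This is the condition $\kappa\equiv\alpha-1+\phi>0$, which we assume throughout.

The initial scores $q_i(0)$ are independent of each other and of everything else. They have a common bounded density $p_0$ of bounded support. We call the strategies and the $T_i$ the disorder. Averages $\langle\cdot\rangle$, entropies $H$ and mutual informations $I$ refer to $q(0)$ and the $z_i(u)$, at fixed disorder. We write $\mathrm{Av}$ for the average over starting times $a\in\{t,\ldots,2t-1\}$, and define

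$$Y_a=(s(a),\ldots,s(a+\tau-1)),\qquad \mathcal I_N(t,\tau)=\frac1N\,\mathrm{Av}\;I(q(0);Y_a). \tag{4}$$

**Theorem.** *Under the assumptions above, let*

$$\mathcal I_*(t,\tau)=\begin{cases}\frac12(1-\phi)\ln\tau&\text{in case (A)},\\[1mm] \big[(1-\phi)\ln\tau-\frac12\psi\ln t\big]_+&\text{in case (M)}.\end{cases} \tag{5}$$

*There is a constant $C$, and for each $\eta>0$ there is a $\tau_0$, with the following property. For all fixed integers $t\ge1$ and $\tau\ge\tau_0$,*

$$\mathcal I_*(t,\tau)-\eta\ln\tau\;\le\;\mathcal I_N(t,\tau)\;\le\;\mathcal I_*(t,\tau)+C\,(1+t^{-1/6}\ln\tau) \tag{6}$$

*with probability tending to one over the disorder as $N\to\infty$. Neither $C$ nor $\tau_0$ depends on $t$.*

From now on $C$ denotes constants that depend only on $\alpha,W,P,p_0$ and may change from line to line. The same holds for constants implied by $O(\cdot)$. Every estimate is asserted with probability tending to one over the disorder, as $N\to\infty$ with all other parameters fixed. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

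## III. Frozen and Fickle Agents

We begin with two facts about the disorder, proved in the appendices. The first is the static solution of [5], in the form that we need. Write $[g]_\lambda$ for $g$ clipped to $[-\lambda,\lambda]$.

**Lemma 1.** *One can construct $g\in\mathbb R^N$, from the disorder and from auxiliary randomness independent of $q(0)$ and the noise, such that the following limits hold in probability. The empirical law of $(g_i,\lambda_i)$ converges to that of $(G,\lambda)$ in the Wasserstein-2 distance. With $m_i=[g_i]_{\lambda_i}$ and $v=\kappa(g-m)$, the vector $e=h+Jm+v$ obeys $|e|^2/N\to0$.*

We count $g$ as part of the disorder. Define the fickle agents, the noisy frozen agents and the gaps by

$$F=\{i:|g_i|<\lambda_i\},\qquad S=\{i\notin F:\lambda_i<1\},\qquad \delta_i=\big||g_i|-\lambda_i\big| .$$

Then $|F|/N\to1-\phi$ and $|S|/N\to\psi$. Since $G$ has a bounded density, for each fixed $\delta>0$,

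$$\#\{i:\delta_i<\delta\}\le C\delta N. \tag{7}$$

For $i\in F$ we have $v_i=0$ and $\lambda_i-|m_i|=\delta_i$. For $i\notin F$ we have $m_i=\lambda_i\,\mathrm{sgn}[g_i]$ and $v_i=\kappa\delta_i\,\mathrm{sgn}[g_i]$.

**Lemma 2.** *We have $\|J\|\le C$, $|h|^2\le CN$ and $\max_{i\ne j}|J_{ij}|\le N^{-1/3}$. The smallest eigenvalue of the block $J_{FF}$ is at least $1/C$. In case (M), $\sum_{j\ne i}J_{ij}^2(1-\lambda_j^2)\ge1/C$ for every $i$.*

In particular $|q(u)|\le C(u+1)\sqrt N$.

For $i\notin F$, let $s_i^0(u)$ be the decision that agent $i$ would take if its score were infinite with the sign of $g_i$. This is $\mathrm{sgn}[g_i]$ in case (A), and $\mathrm{sgn}[g_i]\,\mathrm{sgn}[1+T_iz_i(u)]$ in case (M). We say that $i$ *slips* at time $u$ if $\mathrm{sgn}[q_i(u)]\ne\mathrm{sgn}[g_i]$ or $s_i(u)\ne s_i^0(u)$.

**Lemma 3.** *For every $t\ge1$,*

$$\sum_{u<t}\sum_{i\in F}\delta_i\langle|q_i(u)|\rangle\le CNt. \tag{8}$$

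*The expected number of frozen agents who slip during $[t,2t)$ is at most $CNt^{-1/6}$.*

*Proof.* Let $x(u)=\sum_{u'<u}(s(u')-m)$, so that $q(u)=q(0)+uv-ue-Jx(u)$. Put $\mathcal E(u)=x(u)\cdot Jx(u)$. With $y=s(u)-m$,

$$\mathcal E(u+1)-\mathcal E(u)=-2y\cdot q(u)+2u\,y\cdot v+2y\cdot(q(0)-ue)+y\cdot Jy .$$

The last two terms are at most $CN$, because $u$ is fixed and $|e|^2=o(N)$. Given $q(u)$, the mean of $y_i$ is $f_i(q_i(u))-m_i$. For all $q$,

$$v_i(f_i(q)-m_i)\le0,\qquad (f_i(q)-m_i)\,q\ge(\lambda_i-|m_i|)|q|-C .$$

In case (A) the second inequality uses $|q|\,\mathrm{Prob}(T_i|z|>|q|)\le T_+$. Averaging and summing over $u$ gives both (8) and $\langle\mathcal E(t)\rangle\le CNt$.

Now put $D(u)=q(u)-uv$. Then $\langle|D(u)|^2\rangle\le CN(u+1)$ and $|D(u+1)-D(u)|^2\le CN$. Bound the maximum of $D_i^2$ over $[t,2t)$ by its initial value plus its total variation. The Cauchy–Schwarz inequality then gives

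$$\sum_i\Big\langle\max_{t\le u<2t}D_i(u)^2\Big\rangle\le CNt^{3/2}.$$

So the expected number of agents with $\max_u|D_i(u)|\ge\kappa\delta t/2$ is at most $CN\delta^{-2}t^{-1/2}$.

Any other frozen agent with $\delta_i\ge\delta$ has $q_i(u)\,\mathrm{sgn}[g_i]>\kappa\delta t/2$ throughout $[t,2t)$. It can slip only in case (A), and only if $T_+|z_i(u)|\ge\kappa\delta t/2$ for some $u$ in this interval. That event has probability at most $C\delta^{-2}t^{-1}$. Adding (7) and choosing $\delta=t^{-1/6}$ finishes the proof. ∎

## IV. Information Stored in the Scores

Let $n(a)=\sum_{u<a}s(u)\in\mathbb Z^N$. For frozen agents we split $n_i(a)=n_i^0(a)+K_i$, where $n_i^0(a)=\sum_{u<a}s_i^0(u)$. The $n_i^0(a)$ are non-random unless $i\in S$. We write $B=(n_i^0(a))_{i\in S}$. Equation (1) then gives

$$q_F(a)=q_F(0)-J_{FF}\,n_F(a)-J_{FS}B-J_{FF^c}K+(\text{a non-random vector}). \tag{9}$$

Thus the fickle agents only add a vector of the lattice $J_{FF}\mathbb Z^F$. We estimate in turn the entropy carried by $n_F$, $B$ and $K$.

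For $r\ge1$, a ball of radius $r\sqrt N$ in dimension $k\le N$ contains at most $C^Nr^k$ integer points, by comparison of volumes. Together with Lemma 2 this gives:

**(L)** *If $J_{FF}n_F$ is known up to a bounded error in the maximum norm, then $n_F$ has at most $C^N$ possible values.*

The vector $B$ is independent of $q(0)$. Its components are independent, and each is a sum of $a$ independent signs with bias bounded away from $\pm1$. Hence

$$H(B)=\tfrac12|S|\ln a+O(N). \tag{10}$$

To bound $H(K)$, split $K_i$ into the contributions of time $0$ and of the blocks $[2^k,2^{k+1})\cap[0,a)$. The contribution of block $k$ takes at most $2^{k+3}$ values. It is non-zero with some probability $\pi_{ik}$, and $\sum_i\pi_{ik}\le CN2^{-k/6}$ by Lemma 3. Its entropy is at most $2\sqrt{\pi_{ik}}+(k+3)\pi_{ik}$. Summing over $i$ and $k$,

$$H(K)\le CN,\quad\text{with $C$ independent of } a. \tag{11}$$

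We also need to know that different values of $B$ rarely produce nearly the same displacement modulo the lattice. We use the following small-ball inequality [12, Corollary 1.4].

**(SB)** *Let $V\in\mathbb R^p$ have independent components with $\sup_x\mathrm{Prob}(|V_\mu-x|\le\zeta)\le\beta$. Then every orthogonal projection $\Pi$ of rank $k$ obeys $\sup_y\mathrm{Prob}(|\Pi V-y|\le\zeta\sqrt k)\le(C_0\beta)^k$, with $C_0$ an absolute constant.*

**Lemma 4.** *Fix $a\ge1$ and $0<\varepsilon\le1$. Let $\mathcal D$ be the set of $d\in\mathbb Z^S$ with $|d|_\infty\le2a$ and $|d|\le3\sqrt{aN}$ such that $|J_{FF}n+J_{FS}d|_\infty\le\varepsilon$ for some $n\in\mathbb Z^F$. Then*

$$\#\mathcal D\le C^N\big(1+a^{|S|/2}\varepsilon^{|F|}\big).$$

*Proof.* The vectors with $|d|\le\sqrt N$ contribute at most $C^N$. For the others, first let $F$ and $S$ be fixed disjoint sets with $|F|\ge(1-\phi)N/2$. Probabilities in this proof refer to $X$. Let $\mathcal A$ be the event that $\|J\|\le C$ and $J_{FF}\ge1/C$.

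Condition on the columns $X_F$, and let $\Pi$ project onto their span. Fix $d$ with $r=|d|/\sqrt N\ge1$. The vector $V=X_Sd$ has independent components of variance $r^2$, each a sum of independent terms bounded by $3a/\sqrt N$. By the Berry–Esseen theorem, a component falls in any given interval of length $O(\varepsilon)$ with probability $O(\varepsilon/r)$. This holds for large $N$, uniformly in $d$.

If $\mathcal A$ holds and $d\in\mathcal D$, then the corresponding $n$ obeys

$$|n|\le Cr\sqrt N,\qquad |X_Fn+\Pi V|\le C\varepsilon\sqrt{|F|}.$$

There are at most $C^Nr^{|F|}$ candidates for $n$. By (SB), each satisfies the second inequality with probability at most $(C\varepsilon/r)^{|F|}$. So $\mathrm{Prob}(\mathcal A,\ d\in\mathcal D)\le C^N\varepsilon^{|F|}$.

There are at most $C^Na^{|S|/2}$ vectors $d$. By Markov's inequality, after enlarging $C$, the probability that $\mathcal A$ holds and the stated bound fails is at most $4^{-N}$. A union bound over at most $3^N$ pairs $(F,S)$ covers the actual, disorder-dependent pair. ∎

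We now read the fickle scores with resolution $\varepsilon\in(0,1]$. Define, componentwise,

$$Q_a=\lfloor q_F(a)/\varepsilon\rfloor,\qquad U_a=\lfloor q_F(a)\rfloor .$$

**Proposition 5.** *With constants independent of $t\ge1$ and of $\varepsilon$, we have $\mathrm{Av}\,H(U_a)\le CN$ and*

$$\frac1N\,\mathrm{Av}\;I(q(0);Q_a)=\Big[(1-\phi)\ln\frac1\varepsilon-\frac\psi2\ln t\Big]_++O(1). \tag{12}$$

*Proof.* Comparison with the weights $(1+|k|)^{-2}$ on the integers gives, for any real random variable $q$,

$$H(\lfloor q\rfloor)\le C+2\langle\ln(1+|q|)\rangle. \tag{13}$$

For $i\in F$ put $\hat\delta_i=\max(\delta_i,1/t)\le1$. Then $\ln(1+|q_i|)\le\hat\delta_i|q_i|+\ln(1/\hat\delta_i)$. Sum over $i\in F$ and average. The first term contributes at most $CN$, by (8) and $|q(a)|\le Ct\sqrt N$. So does the second, by Lemma 1 and because the logarithmic singularity is integrable against the density of $G$. This bounds $\mathrm{Av}\,H(U_a)$. Writing $\ell=|F|\ln(1/\varepsilon)$, it follows that

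$$\mathrm{Av}\,H(Q_a)\le\ell+CN. \tag{14}$$

We now use (9) in three ways.

First, suppose that $Q_a$, $B$ and $K$ are given. Since $q(0)$ is bounded, (L) leaves at most $C^N$ values of $n_F(a)$. Each of these leaves at most $2^N$ values of $Q_0$. As $Q_0$ is independent of $B$, we get $H(Q_0)\le H(Q_a)+H(K)+CN$. Since $p_0$ is bounded, $H(Q_0)\ge\ell-CN$. Hence

$$H(Q_a)\ge\ell-CN. \tag{15}$$

Second, suppose that $Q_0$, $B$, $K$ and $U_a$ are given. The same reasoning leaves at most $C^N$ values of $Q_a$. By (10) and (11),

$$\mathrm{Av}\,H(Q_a|Q_0)\le\tfrac12|S|\ln t+CN. \tag{16}$$

Since $I(q(0);Q_a)\ge I(Q_0;Q_a)\ge0$, equations (15) and (16) prove the lower bound in (12).

Third, suppose that $q(0)$, $K$ and $Q_a$ are given. By Chebyshev's inequality, $|B-\langle B\rangle|^2\le2aN$ with probability $1-o(1)$. The exceptional event contributes $o(N)$ to the entropy of $B$. By (9), any two values of $B$ in this ball that are compatible with the data differ by an element of $\mathcal D$. Lemma 4 therefore gives

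$$H(B|q(0),K,Q_a)\le\big[\tfrac12|S|\ln a-\ell\big]_++CN .$$

On the other hand,

$$H(B)=H(B|q(0))\le H(Q_a|q(0))+H(K)+H(B|q(0),K,Q_a).$$

Hence $H(Q_a|q(0))\ge\min(\ell,\frac12|S|\ln a)-CN$. With (14), this proves the upper bound. ∎

## V. Information Revealed by the Decisions

We now show that watching $\tau$ rounds is equivalent, to leading order, to reading the fickle scores with resolution

$$\varepsilon=\tau^{-1/2}\ \text{ in case (A)},\qquad \varepsilon=\tau^{-1}\ \text{ in case (M)}. \tag{17}$$

By (1), the observer knows all the increments $q_i(u)-q_i(a)$ within the window $a\le u<a+\tau$. Only the offsets $q_i(a)$ are unknown.

In case (M) we need to know how often a score lands near zero. Fix an agent $i$. Let $\bar q_i(u)$ be the mean of $q_i(u+1)$ given $q(u)$. Let $\mathcal G_u$ be the $\sigma$-algebra generated by $q(0)$, all noise before time $u$, and $z_i(u)$.

Given $\mathcal G_u$, the random part of $q_i(u+1)$ is $-\sum_{j\ne i}J_{ij}s_j(u)$. By Lemma 2, its terms are uniformly small and its variance lies in $[1/C,C]$. The conditional mean of $q_i(u+1)$ is within $C$ of $\bar q_i(u)$. So for fixed $L$ and large $N$, the Berry–Esseen theorem gives

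$$c_L|\Delta|\;\mathbf 1\{|\bar q_i(u)|\le L\}\;\le\;\mathrm{Prob}\big(q_i(u+1)\in\Delta\,\big|\,\mathcal G_u\big)\;\le\;C|\Delta| \tag{18}$$

for all intervals $\Delta\subset[-2,2]$ of length at least $\varepsilon$. Here and below $c_L>0$ may depend on $L$, but not on $t$, $\tau$ or $N$.

**Lemma 6.** *For $a\ge t$, $\;I(q(0);Y_a|Q_a)\le CN(1+t^{-1/6}\ln\tau)$.*

*Proof.* For every agent put $\hat q_i(u)=q_i(u)-q_i(a)+\varepsilon\lfloor q_i(a)/\varepsilon\rfloor$, so that $0\le q_i-\hat q_i<\varepsilon$. Let $\pi_i(s|q)=\frac12(1+sf_i(q))$ be the decision probabilities. Let $\hat\pi_i=\pi_i$, except that in case (M) we set $\hat\pi_i(s|q)=\frac12$ for $|q|\le\varepsilon$. Define

$$\Lambda_i=\sum_{a\le u<a+\tau}\ln\frac{\pi_i(s_i(u)|q_i(u))}{\hat\pi_i(s_i(u)|\hat q_i(u))}.$$

The conditional mean of each term is a relative entropy. In case (A) it is at most $C\varepsilon^2$, by Taylor's theorem, since $\partial_q^2\ln\pi_i$ is bounded and $\partial_q\ln\pi_i$ has mean zero. In case (M) it is at most $\ln2$ and vanishes unless $|q_i(u)|\le2\varepsilon$, which has probability at most $C\varepsilon$ by (18).

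In both cases $\langle\Lambda_i\rangle\le C$. Successive conditioning gives $\langle e^{-\Lambda_i}\rangle\le1$, so also $\langle[\Lambda_i]_+\rangle\le C$.

Let $O$ be the set of frozen agents who slip during the window. Let $Z$ consist of $O$ and the numbers $\lfloor q_i(a)/\varepsilon\rfloor$ for $i\in O$. Applying Lemma 3 to the blocks $[2^ka,2^{k+1}a)$ gives $\langle|O|\rangle\le CNa^{-1/6}$. Using the weights behind (13), and $\ln(1+|q|)\le\ln a+|q|/a$, we find

$$H(Z)\le CN+C\langle|O|\rangle(\ln\tau+\ln a)\le CN(1+t^{-1/6}\ln\tau).$$

For each value of $(Q_a,Z)$, define a trial law on sequences of $\tau$ rounds. Agents in $F\cup O$ decide according to $\hat\pi_i(\cdot|\hat q_i(u))$, where $\hat q_i(u)$ is computed from $(Q_a,Z)$ and the earlier rounds. All other agents decide according to the law of $s_i^0$.

An agent who does not slip has, at every step, a trial probability for its actual decision at least as large as the true one. Gibbs' inequality holds for any trial law, even though $Z$ depends on the window. It gives

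$$H(Y_a|Q_a,Z)\le H(Y_a|q(a))+\sum_i\langle[\Lambda_i]_+\rangle .$$

By the Markov property, $H(Y_a|q(0),Q_a)\ge H(Y_a|q(a))$. Hence $I(q(0);Y_a|Q_a)\le H(Z)+CN$. ∎

**Lemma 7.** *For each $\eta>0$ there are $C_\eta$ and $\tau_\eta$, independent of $t$, such that $\mathrm{Av}\,H(Q_a|Y_a)\le N(\eta\ln\tau+C_\eta)$ for $\tau\ge\tau_\eta$.*

*Proof.* It suffices to construct estimates $\theta_i$ from $Y_a$ and $U_a$, and a constant $M=M(\eta)$, such that

$$\mathrm{Av}\sum_{i\in F}\mathrm{Prob}\big(|\theta_i-q_i(a)|>M\varepsilon\big)\le\eta N. \tag{19}$$

Indeed, given $Y_a$ and $U_a$, the $i$th component of $Q_a$ has at most $2M+2$ values if the estimate succeeds, and at most $\varepsilon^{-1}+2$ in any case. Therefore

$$\mathrm{Av}\,H(Q_a|Y_a)\le\mathrm{Av}\,H(U_a)+N\ln(4M+4)+\eta N\ln(\varepsilon^{-1}+2),$$

and Proposition 5 bounds the first term.

Call $i\in F$ *good* if $\delta_i\ge L^{-1/2}$ and the window average of $|q_i(u)|+|\bar q_i(u)|$ is at most $L/2$. For a good agent, both quantities are at most $L$ in at least $\tau/2$ rounds.

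Each time belongs to at most $\min(t,\tau)$ of the $t$ windows, and $\langle|\bar q_i(u)|\rangle\le\langle|q_i(u+1)|\rangle$. So (8), applied up to time $2t+\tau$, gives

$$\mathrm{Av}\;\frac1\tau\sum_{a\le u<a+\tau}\ \sum_{i\in F}\delta_i\big\langle|q_i(u)|+|\bar q_i(u)|\big\rangle\le CN .$$

By Markov's inequality and (7), the average expected number of fickle agents who are not good is at most $CNL^{-1/2}$. Fix $L$ so that this is at most $\eta N/2$. It remains to show, for each $i$ and $a$, that the probability of being good and badly estimated is at most $\eta/2$.

### A. Additive Decision Noise

The function

$$\Psi(\theta)=\sum_{a\le u<a+\tau}f_i\big(\theta+q_i(u)-q_i(a)\big)$$

is determined by $Y_a$ and is strictly increasing. Let $\theta_i$ solve $\Psi(\theta_i)=\sum_us_i(u)$, with $\theta_i=\pm\infty$ if all the decisions equal $\pm1$.

The quantity $\mathcal M=\sum_us_i(u)-\Psi(q_i(a))$ is a sum of martingale differences, so $\langle\mathcal M^2\rangle\le\tau$. Also $f_i'(q)=2P(q/T_i)/T_i\ge c_L$ for $|q|\le L+1$.

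Take $\tau\ge M^2$, so that $M\varepsilon\le1$. For a good agent, an error larger than $M\varepsilon$ forces $|\mathcal M|\ge c_LM\sqrt\tau/2$. This has probability at most $4/(c_LM)^2$, which is below $\eta/2$ for large $M$.

### B. Multiplicative Decision Noise

Now let $\theta_i$ maximise

$$\Psi(\theta)=\sum_{a\le u<a+\tau}s_i(u)\,\mathrm{sgn}\big[\theta+q_i(u)-q_i(a)\big]$$

over those $\theta\in\varepsilon\mathbb Z$ with $\lfloor\theta\rfloor=\lfloor q_i(a)\rfloor$. For such a $\theta$ put $d=\theta-q_i(a)$. Then

$$\Sigma(\theta)\equiv\tfrac12\big[\Psi(q_i(a))-\Psi(\theta)\big]=\sum_u\chi_u,\qquad \chi_u=\mathbf 1\{q_i(u)\in\Delta_\theta\}\,\mathrm{sgn}[1+T_iz_i(u)].$$

Here $\Delta_\theta=\{q:\mathrm{sgn}[q]\ne\mathrm{sgn}[q+d]\}$ is an interval of length $|d|$ inside $[-1,1]$. The candidate $\theta^*=\varepsilon\lfloor q_i(a)/\varepsilon\rfloor$ has $|d|<\varepsilon$. By (18), $\langle|\Sigma(\theta^*)|\rangle\le C$, and so $\mathrm{Prob}(\Sigma(\theta^*)>M_1)\le C/M_1$.

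Condition on $\mathcal G_a$ and consider a candidate with $|d|\ge\varepsilon$. We may assume $\lambda_i\ge\delta_i\ge L^{-1/2}$, since otherwise $i$ is not good. A random sign $s$ of mean $\lambda_i$ obeys $\langle e^{-\lambda_is}\rangle\le e^{-\lambda_i^2/2}\le1-\lambda_i^2/4$. Moreover $z_i(u+1)$ is independent of $\mathcal G_u$ and $q_i(u+1)$. So (18) gives, with a new $c_L$,

$$\big\langle e^{-\lambda_i\chi_{u+1}}\,\big|\,\mathcal G_u\big\rangle\le\exp\big(-c_L|d|\,\mathbf 1\{|\bar q_i(u)|\le L\}\big).$$

The products over $u$ of $e^{-\lambda_i\chi_{u+1}}$, each divided by the right-hand side, therefore form a supermartingale.

For $\tau\ge4$, a good agent has $|\bar q_i(u)|\le L$ at no fewer than $\tau/4$ of the times $a\le u\le a+\tau-2$. Since $|\chi_a|\le1$, Markov's inequality yields

$$\mathrm{Prob}\big(i\text{ good},\ \Sigma(\theta)\le M_1\,\big|\,\mathcal G_a\big)\le\exp\Big(1+M_1-\frac{c_L|d|}{4\varepsilon}\Big).$$

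The maximiser obeys $\Sigma(\theta_i)\le\Sigma(\theta^*)$. Summing over the candidates with $|d|>M\varepsilon$, for integer $M$, bounds the probability of being good and badly estimated by

$$\frac C{M_1}+2e^{1+M_1}\sum_{k\ge M}e^{-c_Lk/4}.$$

Choosing first $M_1$ and then $M$ large makes this at most $\eta/2$. This proves (19) and Lemma 7. ∎

### C. Proof of the Theorem

The chain rule gives

$$I(q(0);Q_a)-H(Q_a|Y_a)\;\le\;I(q(0);Y_a)\;\le\;I(q(0);Q_a)+I(q(0);Y_a|Q_a).$$

With the resolution (17), the main term of (12) is $\mathcal I_*(t,\tau)$, since $\psi=0$ in case (A). Lemma 6 gives the upper bound in (6). Lemma 7, applied with $\eta/2$, gives the lower bound once $\frac12\eta\ln\tau_0$ exceeds the additive constants. ∎

The same lower bound holds for $N^{-1}\mathrm{Av}\,I(Y_0;Y_a)$, the information shared by an early and a late window of decisions. Indeed, (15) and (16) bound $I(Q_0;Q_a)$ from below. The proof of Lemma 7 applies to the single window $a=0$, using (8) up to time $\tau+1$. Finally,

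$$I(Y_0;Y_a)\ge I(Q_0;Q_a)-H(Q_0|Y_0)-H(Q_a|Y_a).$$

## VI. The Memory Exponent

For additive noise, fix a sufficiently large $\tau$. The theorem then bounds the information per agent from below by one positive number for all ages $t$. The coefficient $\frac12(1-\phi)$ does not depend on the noise strengths.

For multiplicative noise, put $t=\lceil\tau^x\rceil$ with $x>0$. Letting first $N$ and then $\tau$ tend to infinity gives

$$\frac{\mathcal I_N}{\ln\tau}\to(1-\phi)\Big[1-\frac x\nu\Big]_+,\qquad \nu=\frac{2(1-\phi)}{\psi}. \tag{20}$$

Since $\rho$ decreases with $\alpha$, both $\phi$ and $\psi$ decrease with $\alpha$, and $\nu$ increases. The memory exponent is thus smallest at the transition, where it stays finite although the integrated response diverges.

We evaluate $\nu$ for the two families of distributions studied in [5]. Write $y=1/(\rho\sqrt2)$, and let $\lambda<1$ be the value belonging to the noise strength $T>0$. For homogeneous noise $\psi=\phi$, so

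$$\nu=\frac{2\,\mathrm{erf}[y\lambda]}{1-\mathrm{erf}[y\lambda]},\qquad \lim_{\alpha\downarrow\alpha_c}\nu=\frac{2\alpha_c}{1-\alpha_c}. \tag{21}$$

As $T\downarrow0$ one has $\alpha_c\to0.3374\ldots$ [4,5], and the critical value of $\nu$ tends to about $1.02$. Arbitrarily weak multiplicative noise therefore gives a finite exponent, while arbitrarily strong additive noise gives an infinite one.

If a fraction $\gamma$ of the agents have strength $T$ and the others are noiseless, then

$$\nu=2\,\frac{\gamma\,\mathrm{erf}[y\lambda]+(1-\gamma)\,\mathrm{erf}[y]}{\gamma\,(1-\mathrm{erf}[y\lambda])}. \tag{22}$$

At fixed $\alpha$ above the noiseless transition, this diverges like $1/\gamma$ as $\gamma\to0$.

## VII. Discussion

We have found the leading-order information that late decisions carry about the initial scores, throughout the ergodic phase and for both noise types of [5]. Formula (5) counts digits. Each fickle agent stores $\ln(1/\varepsilon)$ readable units of information. Each agent who is both frozen and noisy overwrites $\frac12\ln t$ of them. The noise of the fickle agents overwrites nothing at this order, and enters only through their number and through the resolution $\varepsilon$. This separates additive from multiplicative noise more sharply than the phase diagram does.

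There is no conflict with the stationary solutions of [4,5]. They assume the decay of a linear response averaged over all agents. Our observer instead uses the strategies to decode the joint behaviour of the agents. The result shows that insensitivity of the macroscopic observables need not mean that the initial conditions have been forgotten.

Three questions remain open. First, we have taken $N\to\infty$ at fixed $t$, and have not determined how large $t$ may be for a given $N$. Second, for multiplicative noise and $t\ge\tau^\nu$, equation (6) bounds the information per agent by a constant independent of $\tau$. We have not shown that this remainder tends to zero with $t$. Third, below $\alpha_c$ the fickle agents are expected to outnumber the signals, so that $J_{FF}$ is singular. Property (L) then fails, and a different count is needed.

## Appendix A: Construction of the Static Solution

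We prove Lemma 1 with approximate message passing, following the method by which Bayati and Montanari [13] construct approximate minimisers of convex problems.

Given $X$, the components of $\sqrt N\,\Omega$ are independent sums of $(\frac12+o(1))N$ unbiased signs. By the central limit theorem we can couple them, conditionally on $X$, to a standard Gaussian vector $w$ such that $|w-\sqrt2\,\Omega|^2=o(N)$. This $w$ is independent of $X$ and of the $\lambda_i$. Replacing $h$ by $X^{\mathsf T}w$ changes it by $o(\sqrt N)$.

Starting from $m^0=0$ and $r^{-1}=0$, iterate

$$r^k=-w-Xm^k+b_kr^{k-1},\qquad g^k=m^k+\alpha^{-1}X^{\mathsf T}r^k,\qquad m_i^{k+1}=[g_i^k]_{\lambda_i}.$$

Here $b_k=\alpha^{-1}\mathrm{Prob}(|G_{k-1}|<\lambda)$ for $k\ge1$. The $G_k$ are centred jointly Gaussian variables, independent of $\lambda$, with

$$\alpha\,\mathbb E\,G_jG_k=1+\mathbb E\,M_jM_k,\qquad M_0=0,\quad M_{k+1}=[G_k]_\lambda .$$

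The state evolution theorem says that, for fixed $k$, the empirical law of $(\lambda_i,g_i^0,\ldots,g_i^k)$ converges almost surely in the Wasserstein-2 distance to that of $(\lambda,G_0,\ldots,G_k)$. For our non-Gaussian $X$ this is the rectangular version of Theorem 2.4 of [14].

Its hypotheses hold here. The entries of $\sqrt N X$ are independent, centred, bounded and of unit variance. The non-linearities are Lipschitz. The side information $(w,\lambda)$ is independent of $X$, with independent Gaussian or bounded entries. The covariance matrices are non-singular by induction: if $(G_0,\ldots,G_{k-1})$ is non-degenerate, then $1,M_1,\ldots,M_k$ are linearly independent.

The variances $\mathbb E\,G_k^2$ increase from $1/\alpha$ to the solution $\rho^2$ of (2). Hence $b_k\to b=(1-\phi)/\alpha<1$.

For centred jointly Gaussian $U,V$ of equal variance and any Lipschitz $f$,

$$\mathbb E(f(U)-f(V))^2\le\mathbb E f'(U)^2\;\mathbb E(U-V)^2 .$$

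This follows from the Hermite expansion and $1-x^n\le n(1-x)$ for $|x|\le1$. Apply it at fixed $\lambda$ to $G_k$ and $G_{k-1}$, rescaled to variance $\rho^2$. For $d_k^2=\mathbb E(G_k-G_{k-1})^2$ it gives $d_{k+1}\le\sqrt b\,d_k+o(1)$. So $d_k\to0$.

Finally, the iteration implies

$$-(X^{\mathsf T}w+Jm^k)=\alpha(g^k-m^k)-\alpha b_k(g^{k-1}-m^{k-1}).$$

Take $g=g^{k-1}$, so that $m=m^k$. Since $\alpha(1-b)=\kappa$, the mean square difference between the right-hand side and $\kappa(g-m)$ vanishes as $N\to\infty$ and then $k\to\infty$. Letting $k$ grow sufficiently slowly with $N$ proves the lemma. ∎

## Appendix B: Properties of the Interaction Matrix

We prove Lemma 2. The bound $\|X\|\le C$ is the standard norm bound for matrices with independent, centred, bounded entries. The law of large numbers gives $|\Omega|^2\le CN$, and hence the bound on $h$. Hoeffding's inequality bounds the off-diagonal $J_{ij}$.

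With high probability $|\xi_i|^2\ge p/4$ for all $i$. Given such a $\xi_i$, the variables $\sqrt NJ_{ij}$ with $j\ne i$ are independent, with variance at least $1/C$ and bounded fourth moment. In case (M) a positive fraction of the agents have $1-\lambda_j^2\ge1/C$. The Paley–Zygmund and Chernoff inequalities, with a union bound over $i$, give the last claim of the lemma.

Since $F$ depends on $X$, we bound $J_{FF}$ uniformly over all possible sets. Fix $\vartheta$ with $(1-\phi)/\alpha<\vartheta<1$. We show that $|Xx|\ge1/C$ for every unit vector $x$ with at most $\vartheta p$ non-zero entries. We use the decomposition of the sphere from [15].

For a fixed unit vector $x$, the components of $\sqrt N Xx$ are independent, with variance $1$ and fourth moment at most $3$. The same two inequalities give $\mathrm{Prob}(|Xx|\le2c_1)\le e^{-c_1N}$ for some $c_1>0$.

Consider first the unit vectors within distance $\zeta_1$ of a vector with at most $\zeta_1N$ non-zero entries. They have a $4\zeta_1$-net of size $\exp(CN\zeta_1\ln(1/\zeta_1))$. If $\zeta_1$ is fixed small enough, a union bound and $\|X\|\le C$ give $|Xx|\ge c_1$ for all of them.

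For any other unit vector, deleting the $\lfloor\zeta_1N\rfloor$ largest entries leaves a vector of norm at least $\zeta_1$ with entries $O(N^{-1/2})$. The Berry–Esseen theorem and (SB) then give $\mathrm{Prob}(|Xx|\le\zeta)\le(C\zeta)^p$ for fixed $\zeta>0$ and large $N$.

Those of these vectors with at most $\vartheta p$ non-zero entries have a net of mesh $\zeta/(2C)$ and size at most $2^N(C/\zeta)^{\vartheta p}$. Since $\vartheta<1$, the union bound tends to zero if $\zeta$ is fixed small enough. Hence $|Xx|\ge\zeta/2$ for all of them. As $|F|\le\vartheta p$ with high probability, the lemma follows. ∎
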